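# Metric Selection for Fréchet Change-Point Detection: When the Mean and Variance Determine the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change-point test of Dubey and Müller compares only Fréchet means and variances, and is therefore regarded as a test for location and scale. We show that this limitation can be removed by an arbitrarily small change of the metric. On every compact metric space without isolated points, distances can be altered by a factor of at most $1+\varepsilon$ so that a Fréchet mean and the Fréchet variance determine the entire distribution. The unmodified test is then consistent against every fixed single change. Means may fail to be unique under such a metric, and we determine exactly when this is avoidable: a compact metric space with at least three points has a compatible metric of this kind with unique means if and only if it is homeomorphic to the Hilbert cube.

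For infinite-dimensional compact convex subsets of a Hilbert space, including the Wasserstein space of distributions on a compact interval, we construct a metric with both properties within a factor $1+\varepsilon$ of the given one. Under it, the scan has the usual Brownian bridge limit for every null distribution whose squared distance to the mean is nonconstant, and every fixed single change is located consistently. A second scan of the same two summaries detects contamination of a nondegenerate law, in any fixed direction, at the parametric rate. On compact spaces other than the Hilbert cube, every compatible metric with unique means and a standard entropy bound leaves changes against which the limiting power exceeds the level by arbitrarily little.

## 1. Introduction

A sequence of independent observations has a change-point if its distribution switches from a law $P_1$ to a law $P_2$ at an unknown position. When the observations are networks, covariance matrices or probability distributions, the main structure available is a distance. The analyst chooses this distance, and the choice determines which changes a procedure can see.

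Dubey and Müller (2020) proposed a scan for such random objects, building on their Fréchet analysis of variance (Dubey and Müller, 2019). It summarizes each data segment by its Fréchet mean, which is itself an object, and by its Fréchet variance. Under their assumptions it has a pivotal null limit and is consistent when one of these summaries changes. They exhibit a change that the test misses under one metric and finds under another, and they name metric selection as an open problem. Jiang, Zhu and Shao (2024) extended the approach to time series.

Methods aimed at arbitrary changes replace the two summaries by something richer. They use similarity graphs (Chen and Zhang, 2015), kernel embeddings (Arlot, Celisse and Harchaoui, 2019), distance profiles (Dubey and Zheng, 2026), or Hilbert space embeddings for metrics of strong negative type (Lyons, 2013; Zhang, Zhu and Shao, 2026). The reason, repeated in the review of Song (2026), is that different distributions can share a Fréchet mean and variance.

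We ask whether this has to be so. Call a metric *characteristic* if a Fréchet mean and the Fréchet variance together determine the distribution. For compact spaces with at least three points we obtain a complete answer.

1. Characteristic metrics exist exactly when the space has no isolated points. They can then be found within any factor $1+\varepsilon$ of the given metric, and they are generic in the sense of Baire (Theorem 1).
2. On an infinite-dimensional compact convex subset of a Hilbert space, such a metric can be written as a series, with strongly convex Fréchet functions and hence unique means (Theorem 2).
3. A characteristic metric with unique means exists if and only if the space is homeomorphic to the Hilbert cube $[0,1]^{\mathbb N}$ (Theorem 3).

Theorems 4–6 translate these facts into statements about level, power and localization. They separate examples that are usually treated alike. For distributions on a compact interval, one metric gives unique means, the pivotal null limit and consistency against all single changes. For covariance matrices or networks of a fixed size, no metric is characteristic and has unique means.

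The term "characteristic" is borrowed from kernel methods (Sriperumbudur et al., 2010), where the identifying mean lies in an auxiliary function space. Strictly proper scoring rules also identify a distribution through a minimizer (Gneiting and Raftery, 2007). Frongillo and Kash (2021) note that, without restrictions, essentially any property of a distribution can be elicited through a single real number. In our problem the minimizer must lie in the sample space, and the loss must be the square of a metric that generates its topology. Topological obstructions to unique means go back to Eckmann, Ganea and Hilton (1962), and local ones were recently obtained by Huckemann and Lytchak (2026). Those results concern noncontractible spaces, whereas the obstruction in Theorem 3 applies even to an interval. Its proof uses the characterization of the Hilbert cube by Toruńczyk (1980).

Section 2 recalls the test and describes the metrics. Section 3 states the results, Section 4 applies them to common object spaces, and Section 5 discusses their limitations. All proofs are in the Appendix.

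## 2. Methodology

### 2.1. Model

Throughout, $(\Omega,d)$ is a compact metric space with at least three points, and $\mathcal P$ is its set of Borel probability measures with the weak topology. A metric $\rho$ is *compatible* if it generates the topology of $d$. For such a metric put
$$F_P(\omega)=\int\rho^2(\omega,y)\,dP(y),\qquad V(P)=\min_\Omega F_P,\qquad M(P)=\operatorname*{argmin}_\Omega F_P .$$
The elements of $M(P)$ are the Fréchet means of $P$, and we write $\mu_P$ when there is only one. Since $F_P(\omega)$ is jointly continuous in $(P,\omega)$, the variance $V$ is continuous and $M$ has a closed graph.

We observe independent $Y_1,\dots,Y_n\in\Omega$. Under $H_0$ they have a common law $P$. Under $H_1$ the first $[n\tau]$ have law $P_1$ and the others have law $P_2\ne P_1$, where $\tau\in\mathcal I_c=[c,1-c]$ and $0<c<1/2$.

### 2.2. Test statistic

Let $\hat P_{[0,u]}$ and $\hat P_{[u,1]}$ be the empirical laws of the first $[nu]$ observations and of the remaining ones. Let $\hat\mu_{[0,u]},\hat\mu_{[u,1]}$ be measurably chosen means of these laws, and $\hat V_{[0,u]},\hat V_{[u,1]}$ their variances. Define
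$$A_n(u)=\hat V_{[0,u]}-\hat V_{[u,1]},$$
$$B_n(u)=F_{\hat P_{[0,u]}}(\hat\mu_{[u,1]})-\hat V_{[0,u]}+F_{\hat P_{[u,1]}}(\hat\mu_{[0,u]})-\hat V_{[u,1]} .$$
The scan of Dubey and Müller (2020) is
$$T_n(u)=N_n(u)/\hat\sigma^2,\qquad N_n(u)=u(1-u)\{A_n^2(u)+B_n^2(u)\}.$$
Here $\hat\sigma^2$ is the empirical variance of the squared distances to a pooled sample mean. We set $0/0=0$, and $a/0=\infty$ for $a>0$.

Let $\mathcal G(u)=\mathcal B(u)/\sqrt{u(1-u)}$ for a Brownian bridge $\mathcal B$. The *Fréchet test* at level $\alpha\in(0,1)$ rejects when $\sup_{\mathcal I_c}nT_n$ exceeds the $(1-\alpha)$-quantile of $\sup_{\mathcal I_c}\mathcal G^2$. The estimate $\hat\tau$ maximizes $N_n$ over the points $k/n\in\mathcal I_c$. If $P$ has a unique mean, we write $\sigma^2(P)$ for the variance of $\rho^2(\mu_P,Y)$ under $P$.

### 2.3. Characteristic metrics

**Definition.** A compatible metric is *characteristic* if $M(P)\cap M(Q)\neq\emptyset$ and $V(P)=V(Q)$ together imply $P=Q$.

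A metric that contains a nontrivial geodesic segment $\gamma$ is never characteristic. Indeed, let $P_s$ be uniform on $\{\gamma(-s),\gamma(s)\}$, with $\gamma$ of unit speed. Then $P_s$ and $\frac14P_{2s}+\frac34\delta_{\gamma(0)}$ both have mean $\gamma(0)$ and variance $s^2$. The usual metrics must therefore be perturbed. For $0<\varepsilon\le1/8$ put
$$\Gamma(q,s)=q\,(1+\varepsilon+s)-\varepsilon q^{3/2}.$$
The last term creates enough slack in the triangle inequality to absorb a Lipschitz perturbation.

**Lemma 1.** *Let $\rho_1$ be a metric of diameter at most one. Let $S$ be symmetric, with $|S|\le\varepsilon$ and $|S(x,y)-S(x',y)|\le\varepsilon\rho_1(x,x')$. Then $\rho=\Gamma(\rho_1^2,S)^{1/2}$ is a metric and $(1-\varepsilon)\rho_1\le\rho\le(1+\varepsilon)\rho_1$. If $S\ge0$, then $\rho\ge\rho_1$.*

### 2.4. A metric for convex sets of objects

In this subsection we assume the following.

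**(C)** $\Omega$ is an infinite-dimensional compact convex subset of a real Hilbert space $\mathbb H$, $d$ is the norm distance, and the diameter is at most one.

The bound on the diameter is only a choice of units. Put $w_j=16^{-j}$ and $\eta_j=\varepsilon8^{-j}$ for $j\ge1$.

**Lemma 2.** *Under (C), after a translation of $\Omega$, the following hold.*

*(a) There is a linear subspace $L$ whose closure contains $\Omega$, such that $\Omega$ contains all sufficiently small multiples of each vector in $L$.*

*(b) There are orthonormal vectors $e_j$, numbers $0<r_j\le w_j$ and polytopes $K_j\subset\Omega$ such that $e_j\perp K_j$, $\;K_j+[-r_j,r_j]e_j\subset K_{j+1}$, and every point of $\Omega$ is within $w_j$ of $K_j$.*

Define the compact convex sets
$$D_j=K_j+\Big\{\sum_{i>j}t_ie_i:\ |t_i|\le r_i\Big\},\qquad C_j=D_j+[-r_j,r_j]e_j .$$
By Lemma 2, $C_1\subset C_2\subset\dots\subset\Omega$. Choose $z_j\in K_j$ within $w_j$ of the $j$th term of a dense sequence in $\Omega$. Every point of $\Omega$ is then a subsequential limit of $(z_j)$. Put
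$$\phi_z(y)=\exp(\|y-z\|^2-2),\qquad \phi_j=\phi_{z_j}.$$
Writing $s=\operatorname{dist}(x,D_j)$, let $h_j(x)=s^2/(4r_j)$ if $s\le2r_j$, and $h_j(x)=s-r_j$ otherwise. Finally, set
$$g_j(x,t)=\operatorname{dist}(x,C_j)+h_j(x-r_jte_j)+r_jt,$$
$$S(x,y)=\sum_{j\ge1}\eta_j\{g_j(x,\phi_j(y))+g_j(y,\phi_j(x))\},\qquad \rho_\varepsilon=\Gamma(d^2,S)^{1/2}.\tag{2.1}$$
This construction depends only on $\Omega$ and $\varepsilon$, and not on the data.

The first term of $g_j$ pulls the Fréchet mean into $C_j$, where its coordinate along $e_j$ can move freely. The second term sets that coordinate close to $r_j$ times a weighted average of $\phi_j(Y)$. In this way the fine coordinates of the mean record a determining sequence of generalized moments.

## 3. Theory

### 3.1. Assumptions

Besides (C), two conditions on a compatible metric $\rho$ are used, each only where stated.

**(U)** Every $P\in\mathcal P$ has exactly one Fréchet mean.

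**(E)** For some $K>0$ and $0<\beta<2$, the covering numbers satisfy $\log N(\delta,\Omega,\rho)\le K\delta^{-\beta}$ for all $\delta>0$.

Condition (U) is the uniqueness requirement in (A1) and (A2) of Dubey and Müller (2020), imposed for all laws. Condition (E) is the global part of their (A3). It passes from $d$ to any $\rho$ with $d\le\rho\le(1+\varepsilon)d$.

### 3.2. Main results

Put $\Lambda(\rho,\rho')=\sup_{x\ne y}|\log\{\rho(x,y)/\rho'(x,y)\}|$. The set $\mathcal M$ of metrics with $\Lambda(\rho,d)<\infty$ is complete under $\Lambda$.

**Theorem 1.** *If $\Omega$ has no isolated points, the characteristic metrics contain a dense $G_\delta$ subset of $\mathcal M$. In particular, for every $\varepsilon>0$ there is a characteristic metric with $d\le\rho\le(1+\varepsilon)d$. If $\Omega$ has an isolated point, no compatible metric is characteristic.*

No curvature, dimension or negative type condition is needed. The main difficulty is that a mean can stay at a singular point while the distribution varies over an open set. The proof flattens the metric near finitely many points, attracts all means to these points, and splits each point into two.

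The next result adds uniqueness and a quantitative form of identification. Under (U), let
$$\Delta(P,Q)=d(\mu_P,\mu_Q)+|V(P)-V(Q)| .$$

**Theorem 2.** *Assume (C) and $0<\varepsilon\le1/8$. Then $\rho_\varepsilon$ is a characteristic metric that satisfies (U) and $d\le\rho_\varepsilon\le(1+\varepsilon)d$. Moreover:*

*(a) $F_P(\omega)-V(P)\ge\frac12d^2(\omega,\mu_P)$ for all $P$ and $\omega$.*

*(b) If $V(P)>0$ and $\tilde P$ is the law with $d\tilde P\propto d^2(\mu_P,\cdot)\,dP$, then*
$$\langle\mu_P,e_j\rangle/r_j-\int\phi_j\,d\tilde P\to0\qquad\text{as }j\to\infty .$$

*(c) If $V(P)>0$ and $Q\ne P$, there is $\kappa=\kappa(P,Q)>0$ such that $\Delta(P,(1-t)P+tQ)\ge\kappa t$ for all $t\in[0,1]$.*

The new mean remains a measure of location. Let $\bar y$ and $v$ be the mean and variance of $P$ under $d$. Then
$$v+\|\mu_P-\bar y\|^2\le V(P)\le F_P(\bar y)\le(1+\varepsilon)^2v,$$
so $\|\mu_P-\bar y\|^2\le3\varepsilon v$.

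Up to homeomorphism, no other space allows both uniqueness and identification.

**Theorem 3.** *There is a characteristic metric on $\Omega$ satisfying (U) if and only if $\Omega$ is homeomorphic to $[0,1]^{\mathbb N}$.*

For necessity, uniqueness makes $\Omega$ a retract of $\mathcal P$. Identification supplies two maps close to the identity with disjoint images. These two properties characterize the Hilbert cube.

### 3.3. Level, power and localization

Weak convergence in $\ell^\infty(\mathcal I_c)$ is denoted by $\Rightarrow$.

**Theorem 4.** *Let $\rho$ be characteristic.*

*(a) Under $H_1$, for any fixed $P_1\ne P_2$, the power of the Fréchet test tends to one.*

*(b) If in addition $P_1$ and $P_2$ have unique means, then $\hat\tau\to\tau$ in probability.*

*(c) Under $H_0$, if (E) holds, $P$ has a unique mean and $\sigma^2(P)>0$, then $nT_n\Rightarrow\mathcal G^2$.*

Given identification, these conclusions parallel those of Dubey and Müller (2020). We prove them because the metrics of Theorem 1 need not satisfy their growth conditions. For $\rho_\varepsilon$, uniqueness is automatic, no entropy condition is needed, and local power can be quantified.

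**Theorem 5.** *Assume (C) and use $\rho_\varepsilon$ with $0<\varepsilon\le1/8$.*

*(a) Under $H_0$, $nT_n\Rightarrow\mathcal G^2$ for every $P$ with $\sigma^2(P)>0$. Under $H_1$, for any fixed $P_1\neq P_2$, the power tends to one and $\hat\tau\to\tau$ in probability.*

*(b) Fix $P$ with $V(P)>0$ and $Q\ne P$. Let $P_1=P$ and $P_2=(1-t_n)P+t_nQ$ with $0<t_n\le1$. If $n^{1/4}t_n\to\infty$, the power of the Fréchet test tends to one.*

*(c) Let $U_n=\sqrt n\sup_{u\in\mathcal I_c}\Delta(\hat P_{[0,u]},\hat P_{[u,1]})$. For an absolute constant $C$, the test that rejects when $U_n>C/(c\alpha)$ has level at most $\alpha$ for every null law and all $n\ge2/c$. Its power against the alternatives in (b) tends to one whenever $n^{1/2}t_n\to\infty$.*

The rate in (b) is the one Dubey and Müller obtain for the distance between two Fréchet means. It now holds in every direction $Q-P$. The rate in (c) cannot be improved in general: if $dQ/dP$ is bounded and $t_n=O(n^{-1/2})$, the null and the alternative are mutually contiguous.

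On all other spaces, unique means leave changes that the test misses.

**Theorem 6.** *Let $\rho$ be a compatible metric satisfying (U) and (E), and fix $\tau\in\mathcal I_c$.*

*(a) If $\Omega$ is not homeomorphic to $[0,1]^{\mathbb N}$, then for every $\alpha'>\alpha$ there are fixed $P_1\ne P_2$ against which the limit superior of the power of the Fréchet test is at most $\alpha'$.*

*(b) If $\Omega$ is homeomorphic to a subset of some $\mathbb R^m$, there are fixed $P_1\ne P_2$ for which $nT_n\Rightarrow\mathcal G^2$ under $H_1$.*

Assumption (A3) of Dubey and Müller also contains a local condition,
$$\int_0^1\sqrt{\log N(s\delta,B_\delta(\omega),\rho)}\,ds=O(1)\quad\text{as }\delta\to0,\ \text{ for each }\omega\in\Omega .\tag{3.1}$$

**Proposition 1.** *If a compatible metric satisfies (3.1), then $\Omega$ is not homeomorphic to $[0,1]^{\mathbb N}$.*

Thus (U) together with their full assumption (A3) always implies the conclusion of Theorem 6(a). In particular, the null limit in Theorem 5 cannot be deduced from their theorem.

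## 4. Examples

**Distributions and curves.** Under the 2-Wasserstein metric, the distributions on a compact interval are isometric to their quantile functions. These form an infinite-dimensional compact convex subset of $L^2[0,1]$. This is the space of the maternal age distributions analyzed by Dubey and Müller, and Theorems 2 and 5 apply to it after rescaling. They also apply to Hölder balls of curves on $[0,1]$ with the $L^2$ metric. By Theorem 3 and Proposition 1, condition (3.1) fails on these spaces.

**Covariance matrices and weighted networks.** Covariance matrices or graph Laplacians of a fixed size with bounded entries form finite-dimensional compact convex sets. Theorems 1 and 4 provide a metric, arbitrarily close to the Frobenius metric, under which every fixed change is detected. By Theorem 3, some laws then have several means. Conversely, any metric satisfying (U) and (E) has a change against which the limiting power equals the level.

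**Other spaces.** Theorems 1 and 4 apply to spheres, compact shape spaces and closed balls in phylogenetic tree space. A finite space, such as the set of unweighted graphs on three or more labeled vertices, has no characteristic metric.

## 5. Discussion

The results settle the identification part of the metric selection problem on compact spaces. Whether a Fréchet mean and variance can carry the whole distribution, with or without unique means, depends only on the topology of the space.

They do not show that the new metrics improve power at moderate sample sizes. Theorem 1 is an existence result. The metric (2.1) stores information at the small scales $r_j$, so the constant $\kappa(P,Q)$ can be very small, and the rates in Theorem 5 are not uniform over directions. We make no claim about numerical performance. It remains open how large these constants can be for a given distortion, and what replaces Theorem 3 on noncompact spaces.

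## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** The bounds follow from $\rho^2=\rho_1^2\{1+\varepsilon(1-\rho_1)+S\}$. Let $a=\rho_1(x,y)$, $b=\rho_1(y,z)$ and $s=S(x,z)$. The function $t\mapsto\Gamma(t^2,s)$ increases on $[0,2]$, so
$$\rho(x,z)\le(a+b)\{1+\varepsilon+s-\varepsilon a-\varepsilon b\}^{1/2}.$$
Since $s-\varepsilon b\le S(x,y)$ and $s-\varepsilon a\le S(y,z)$, the right side is at most $\rho(x,y)+\rho(y,z)$. ∎

**Proof of Theorem 1.** Suppose that $\omega$ is isolated, and let $y_1,y_2$ be two other points. For small $t_i>0$, both laws $(1-t_i)\delta_\omega+t_i\delta_{y_i}$ have mean $\omega$. The $t_i$ can be chosen to make their variances equal. This proves the last assertion.

Now assume there are no isolated points. Fix a Lipschitz function $\phi$ and $m_0>0$. Call $(P,Q,\omega_0)$ a *conflict* for $\rho$ if
$$\omega_0\in M(P)\cap M(Q),\qquad\int\rho^2(\omega_0,\cdot)\phi\,dP\ge m_0,\qquad\int\rho^2(\omega_0,\cdot)\phi\,dQ\le-m_0 .$$
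Let $\mathcal U(\phi,m_0)\subset\mathcal M$ consist of the metrics with no conflict. It is open, because $\mathcal P^2\times\Omega$ is compact and convergence in $\Lambda$ implies uniform convergence.

Suppose that $P\ne Q$ share a mean $\omega_0$ and a variance. The measures $\rho^2(\omega_0,\cdot)P$ and $\rho^2(\omega_0,\cdot)Q$ are then distinct and have the same positive mass, so they are linearly independent. Hence some continuous function has integrals $2$ and $-2$ against them. It follows that a metric is characteristic if it lies in $\mathcal U(\phi,1)$ for all $\phi$ in a countable family of Lipschitz functions dense in $C(\Omega)$. By Baire's theorem, it suffices to show that each $\mathcal U(\phi,m_0)$ is dense. The bounds $d\le\rho\le(1+\varepsilon)d$ then follow by rescaling a characteristic metric close to $d$.

Let $\rho_0\in\mathcal M$. Balls and Lipschitz constants on $\Omega$ refer to $\rho_0$ for the rest of the proof. After rescaling $\rho_0$ and $\phi$ and adjusting $m_0$, we may assume that the diameter is at most $1/2$, that $|\phi|\le1$, that $\phi$ is 1-Lipschitz, and that $m_0\le1$. Fix $0<\varepsilon\le m_0/8$, and put
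$$\theta=\varepsilon/4,\qquad\kappa=\theta m_0/200 .$$
We construct $\rho\in\mathcal U(\phi,m_0)$ with $(1-\varepsilon)^2\rho_0\le\rho\le(1+\varepsilon)^2\rho_0$.

*Step 1: a smooth model for large distances.* Take an $\varepsilon\kappa/8$-net $y_1,\dots,y_N$ and set $\Phi x=(\rho_0(x,y_i))_{i\le N}$. Give $\mathbb R^N$ the norm $|v|=(N^{-1}\sum|v_i|^p)^{1/p}$. For large enough $p\ge2$,
$$\rho_0(x,y)-\varepsilon\kappa/2\le|\Phi x-\Phi y|\le\rho_0(x,y).\tag{A.1}$$
The function $f(v)=\Gamma(|v|^2,0)$ is continuously differentiable. For $R\in\mathcal P$ put
$$G_R(v)=\int f(v-\Phi y)\,dR(y).$$
Then $\nabla G_R(v)$ is jointly continuous in $(R,v)$, and $G_R$ is 2-Lipschitz on the convex hull $\mathcal C$ of $\Phi(\Omega)$.

*Step 2: a finite set of centers.* We claim that each $x\in\Omega$ has a radius $a(x)\in(0,\kappa]$ with the following property. If $R$ satisfies
$$G_R(\Phi x)\le G_R(\Phi\omega)+8\kappa\rho_0(\omega,x)+8a(x)\quad\text{for all }\omega\in\Omega,\tag{A.2}$$
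then
$$G_R\big(\Phi x+\lambda(\Phi\omega-\Phi x)\big)\ge G_R(\Phi x)-9\kappa\rho_0(\omega,x)\tag{A.3}$$
whenever $\lambda\in[0,1]$ and $\rho_0(\omega,x)\le a(x)$.

Otherwise there are counterexamples $(R_n,\lambda_n,\omega_n)$ for radii tending to zero. They satisfy $0<t_n=\rho_0(\omega_n,x)\to0$, and we may assume $R_n\to R$. Passing to the limit in (A.2) gives $G_R(\Phi x)\le G_R(\Phi\omega)+8\kappa\rho_0(\omega,x)$ for all $\omega$. Taking $\omega=\omega_n$ yields
$$\nabla G_R(\Phi x)\cdot(\Phi\omega_n-\Phi x)\ge-8\kappa t_n-o(t_n).$$
By joint continuity of the gradient, the increment of $G_{R_n}$ in (A.3) equals $\lambda_n$ times the left side, plus $o(t_n)$. So (A.3) holds for large $n$, a contradiction.

Cover $\Omega$ by finitely many open balls with distinct centers $x_k$ and radii $a_k=a(x_k)$. Choose $\gamma>0$ with $\gamma\le a_k$ and $2\gamma\le\rho_0(x_k,x_l)$ for all $k$ and all $l\ne k$.

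*Step 3: flattening near the centers.* Choose $0<\zeta\le\varepsilon\kappa\gamma/4$ so small that $v\mapsto f(v-w)-f(v-w')$ is $\kappa/2$-Lipschitz on $\mathcal C$ whenever $w,w'\in\mathcal C$ and $|w-w'|\le\zeta$. Put $\lambda(t)=\min\{1,(1+\varepsilon\log(t/\zeta))_+\}$, with $\lambda(0)=0$, and
$$\Psi\omega=\Phi\omega-\sum_k\{1-\lambda(\rho_0(\omega,x_k))\}(\Phi\omega-\Phi x_k).$$
The summands vanish outside the disjoint balls $B_\zeta(x_k)$. Thus $\Psi$ takes values in $\mathcal C$ and $|\Psi-\Phi|\le\zeta$.

The map $\Psi$ is $(1+\varepsilon)$-Lipschitz. Points in two different balls are at least $\gamma$ apart, and for them this follows from $2\zeta\le\varepsilon\gamma$. For any other pair $\omega,\omega'$, only one center is involved. If their distances to it are $t\ge t'$, then
$$|\Psi\omega-\Psi\omega'|\le\rho_0(\omega,\omega')+\{\lambda(t)-\lambda(t')\}t'\le\rho_0(\omega,\omega')+\varepsilon(t-t').$$

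Define the metric
$$\rho_1(x,y)=\max\{|\Psi x-\Psi y|,\ (1-\varepsilon)\rho_0(x,y)\}.$$
It lies between $(1-\varepsilon)\rho_0$ and $(1+\varepsilon)\rho_0$. By (A.1), the first entry attains the maximum when $\rho_0(x,y)\ge\kappa$. With $\chi(t)=\Gamma(\min(t,\kappa)^2,0)$, we therefore have
$$\Gamma(\rho_1^2(x,y),0)-f(\Psi x-\Psi y)=\big[\chi((1-\varepsilon)\rho_0(x,y))-\chi(|\Psi x-\Psi y|)\big]_+ .$$
This is $5\kappa$-Lipschitz in $x$. By the choice of $\zeta$, for every $R$,
$$\omega\mapsto\int\Gamma(\rho_1^2(\omega,y),0)\,dR(y)-G_R(\Psi\omega)\quad\text{is }6\kappa\text{-Lipschitz.}\tag{A.4}$$

*Step 4: attracting and splitting.* Since $x_k$ is not isolated, there is $x_k'$ with $0<s_k=\rho_0(x_k,x_k')\le\zeta e^{-1/\varepsilon}$. Then $\Psi x_k=\Psi x_k'=\Phi x_k$. Define
$$b(\omega)=\min_k\{\max(\rho_0(\omega,x_k),s_k)-a_k\},\qquad\pi(\omega)=\max_k\,(s_k-\rho_0(\omega,x_k))_+ .$$
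The use of small cones to trap minimizers is in the spirit of Ekeland (1974). Both functions are 1-Lipschitz, with $-\kappa\le b<0$ and $0\le\pi\le\zeta$. Put
$$S(x,y)=\theta\{b(x)+b(y)+\pi(x)\phi(y)+\pi(y)\phi(x)\}.$$
Then $|S|\le\varepsilon\kappa$, and $S$ is $3\theta$-Lipschitz in each variable. Since $3\theta\le\varepsilon(1-\varepsilon)$, Lemma 1 shows that $\rho=\Gamma(\rho_1^2,S)^{1/2}$ is a metric with the required bounds.

*Step 5: there is no conflict.* Suppose that $(P,Q,\omega_0)$ is a conflict for $\rho$. For $R\in\{P,Q\}$ let
$$m_R=\int\rho_1^2(\omega_0,\cdot)\,dR,\qquad I_R=\int\rho_1^2(\omega_0,\cdot)\phi\,dR .$$
Since $|\rho^2-\rho_1^2|\le2\varepsilon$, we have $I_P\ge m_0/2$, $\;I_Q\le-m_0/2$ and $|I_R|\le m_R\le1$.

Recall that $\rho^2=\Gamma(\rho_1^2,0)+\rho_1^2S$. The increment of $\rho_1^2S$ from $(\omega_0,y)$ to $(\omega,y)$ is
$$\rho_1^2(\omega_0,y)\{S(\omega,y)-S(\omega_0,y)\}+\{\rho_1^2(\omega,y)-\rho_1^2(\omega_0,y)\}S(\omega,y).$$
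The second term is at most $\kappa\rho_0(\omega,\omega_0)$. So is the contribution of $\theta\pi(y)\{\phi(\omega)-\phi(\omega_0)\}$ to the first. Combining this with (A.4) and $F_R(\omega_0)\le F_R(\omega)$, we get for all $\omega$
$$G_R(\Psi\omega_0)-G_R(\Psi\omega)\le8\kappa\rho_0(\omega,\omega_0)+\theta m_R\{b(\omega)-b(\omega_0)\}+\theta I_R\{\pi(\omega)-\pi(\omega_0)\}.\tag{A.5}$$

Let $k$ attain the minimum in $b(\omega_0)$, and write $s=s_k$ and $t=\rho_0(\omega_0,x_k)$. As $b<0$, we have $t<a_k$ and $b(\omega)-b(\omega_0)\le a_k$. Replace $\Psi\omega_0$ by $\Phi x_k$ and $\Psi\omega$ by $\Phi\omega$ in (A.5). This gives (A.2) at $x_k$, because
$$8\kappa t+\theta a_k+\theta\zeta+2(t+\zeta)+2\zeta\le8a_k .$$
Next, the identities
$$\Psi\omega_0=\Phi x_k+\lambda(t)(\Phi\omega_0-\Phi x_k),\qquad\pi(\omega_0)=(s-t)_+$$
hold exactly unless $\omega_0\in B_\zeta(x_l)$ for some $l\ne k$. In that case $t\ge\gamma$, and they hold with error at most $\zeta\le\kappa t$. Hence (A.3) gives $G_R(\Psi\omega_0)\ge G_R(\Phi x_k)-11\kappa t$.

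Now take $\omega\in\{x_k,x_k'\}$ in (A.5). For these points $\Psi\omega=\Phi x_k$, $\;\rho_0(\omega,\omega_0)\le t+s$ and $b(\omega)\le b(\omega_0)-(t-s)_+$. We obtain
$$\theta m_R(t-s)_++\theta I_R\{(s-t)_+-\pi(\omega)\}\le20\kappa(t+s).$$
For $R=P$ and $\omega=x_k'$ we have $\pi(\omega)=0$, and the left side is at least $\theta m_0|t-s|/2$. For $R=Q$ and $\omega=x_k$ we have $\pi(\omega)=s$, and the left side is at least $\theta m_0t/2$. Since $|t-s|+t\ge(t+s)/2>0$, adding the two inequalities gives $\theta m_0\le160\kappa$. This contradicts the choice of $\kappa$. ∎

## Appendix B. Proofs of Lemma 2 and Theorems 2 and 3

**Proof of Lemma 2.** Let $(x_k)_{k\ge1}$ be dense in $\Omega$, and translate so that $\sum2^{-k}x_k=0$. For each $k$ we have $0=2^{-k}x_k+(1-2^{-k})x'$ with $x'\in\Omega$. Hence $\Omega$ contains small multiples of $\pm x_k$. By convexity, (a) holds for the linear span $L$ of the $x_k$, which is infinite-dimensional.

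The set $\Omega^\circ=\bigcup_{0\le t<1}t(\Omega\cap L)$ is convex and dense in $\Omega$. Let $K_1$ be the convex hull of a finite $w_1$-net of $\Omega$ taken from $\Omega^\circ$. Given a polytope $K_j\subset\Omega^\circ$, choose a unit vector $e_j\in L$ orthogonal to $K_j$. Since $K_j\subset t(\Omega\cap L)$ for some $t<1$, part (a) gives $K_j+[-r_j,r_j]e_j\subset\Omega^\circ$ for some $0<r_j\le w_j$. Let $K_{j+1}$ be the convex hull of this set and a finite $w_{j+1}$-net taken from $\Omega^\circ$. The span of $K_j$ contains $e_1,\dots,e_{j-1}$, so the $e_j$ are orthonormal. ∎

**Proof of Theorem 2.** Write $\rho=\rho_\varepsilon$ and $\lambda_j=w_j/\eta_j$, so that $\lambda_j\to0$. We use repeatedly that $0\le\partial_q\Gamma\le2$ for $q\in[0,1]$ and $|s|\le\varepsilon$. Also, by Lemma 2(b),
$$|\langle y,e_j\rangle|\le w_j\qquad\text{for all }y\in\Omega .\tag{B.1}$$

*Step 1: the metric and its convexity.* The function $h_j$ is the Moreau envelope of $\operatorname{dist}(\cdot,D_j)$ with parameter $2r_j$. It is therefore convex and differentiable, with $\|\nabla h_j\|\le1$ and a $(2r_j)^{-1}$-Lipschitz gradient (Bauschke and Combettes, 2017, Chapter 12). On $\Omega\times[0,1/2]$, the function $g_j$ is thus convex and 2-Lipschitz in $x$. It satisfies $0\le g_j\le3w_j$ and $0\le\partial_tg_j\le2r_j$, and $\partial_tg_j$ is $r_j$-Lipschitz in $t$.

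On $\Omega$, each $\phi_j$ is convex and 1-Lipschitz, with values in $(0,1/2)$. It follows that
$$S_j(x,y)=g_j(x,\phi_j(y))+g_j(y,\phi_j(x))$$
is convex and 3-Lipschitz in $x$. As $\sum\eta_j=\varepsilon/7$, the sum $S$ is convex and $\varepsilon$-Lipschitz in $x$, with $0\le S\le\varepsilon$. Lemma 1 shows that $\rho$ is a metric with $d\le\rho\le(1+\varepsilon)d$.

Fix $y$, and let $x$ move along a segment at unit speed. Then $(d^2)''=2$ and $(d^3)''\le6$. In the sense of distributions,
$$(d^2S)''=2S+2(d^2)'S'+d^2S''\ge-4\varepsilon .$$
Hence $(\rho^2)''\ge2-8\varepsilon\ge1$. With $\partial_v$ denoting the one-sided directional derivative, this gives
$$F_P(x+v)\ge F_P(x)+\partial_vF_P(x)+\tfrac12\|v\|^2\qquad\text{for }x,\ x+v\in\Omega .\tag{B.2}$$
Condition (U) and part (a) follow.

*Step 2: if $V(P)>72\lambda_j$, then $\mu_P\in C_j$.* Write $\mu=\mu_P$ and $m=\int d^2(\mu,\cdot)\,dP$. Since $V(P)\le2m$, we have $m>36\lambda_j$. Let $p$ be the projection of $\mu$ onto $C_j$, and put $a=\|\mu-p\|$.

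The projection does not increase the distance to any subset of $C_j$. For $k\le j$ and $t\in[0,1/2]$, the sets $C_k$, $\;D_k+r_kte_k$ and $\{z_k\}$ are such subsets. Since $g_k$ is nondecreasing in $t$, it follows that $S_k(p,y)\le S_k(\mu,y)$ for $k<j$, and $S_j(p,y)\le S_j(\mu,y)-a$. The terms with $k>j$ increase $S$ by at most $3a\eta_j/7$. Therefore
$$S(p,y)\le S(\mu,y)-a\eta_j/2 .$$
Each $y\in\Omega$ is within $w_j$ of some $y'\in C_j$, and $\langle\mu-p,y'-p\rangle\le0$. Hence
$$\|p-y\|^2=\|\mu-y\|^2-a^2+2\langle\mu-p,y-p\rangle\le\|\mu-y\|^2+2aw_j .$$
These two bounds give $0\le F_P(p)-F_P(\mu)\le a(4w_j-\eta_jm/2)$. The last factor is negative, so $a=0$.

*Step 3: an estimating equation.* Still assume $V(P)>72\lambda_j$. Let $I\subset C_j$ be the segment through $\mu$ on which $\langle x,e_j\rangle$ ranges over $[-r_j,r_j]$ and the component orthogonal to $e_j$ is fixed.

For $k<j$, each of $C_k$ and $D_k+r_kte_k$ is the sum of $[-r_j,r_j]e_j$ and a set orthogonal to $e_j$. So $g_k(\cdot,t)$ is constant on $I$. For $k\ge j$ we have $I\subset C_k$, and on $C_k$,
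$$g_k(x,t)=\frac{(\langle x,e_k\rangle-r_kt)^2}{4r_k}+r_kt .$$
This is constant on $I$ unless $k=j$. The derivative of $\rho^2(\cdot,y)$ along $I$ is therefore $\eta_j\psi_j/2$, where
$$\psi_j(x,y)=d^2(x,y)\{\langle x,e_j\rangle/r_j-\phi_j(y)\}+R_j(x,y),$$
$$R_j(x,y)=\frac4{\eta_j}\Big[\partial_q\Gamma(d^2,S)\langle x-y,e_j\rangle+d^2\sum_k\eta_k\,\partial_tg_k(y,\phi_k(x))\,\phi_k(x)\langle x-z_k,e_j\rangle\Big].$$
Here $d$ and $S$ are evaluated at $(x,y)$. These formulas define $\psi_j$ on all of $\Omega^2$. It is continuous, and Lipschitz in $x$ uniformly in $y$. By (B.1), $|R_j|\le18\lambda_j$.

If $\langle\mu,e_j\rangle=r_j$, then $\int\psi_j(\mu,\cdot)\,dP\ge m/2-18\lambda_j>0$. If $\langle\mu,e_j\rangle=-r_j$, this integral is at most $-m+18\lambda_j<0$. Either case contradicts minimality, so $\mu$ is interior to $I$. Thus
$$\int\psi_j(\mu_P,y)\,dP(y)=0\qquad\text{whenever }V(P)>72\lambda_j .\tag{B.3}$$
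In particular $|\langle\mu,e_j\rangle/r_j-\int\phi_j\,d\tilde P|\le18\lambda_j/m$, which proves (b).

*Step 4: identification.* Fix $P$ with $V(P)>0$ and mean $\mu$. Let $\mathcal F$ be the linear space of those $f\in C(\Omega)$ for which there is $C_f<\infty$ with
$$\Big|\int f\,d(P-Q)\Big|\le C_f\,\Delta(P,Q)\qquad\text{for all }Q\in\mathcal P .$$
It contains the constants. It contains $\rho^2(\mu,\cdot)$, because $|F_Q(\mu)-V(Q)|\le3\|\mu-\mu_Q\|$.

It also contains $\psi_j(\mu,\cdot)$ once $V(P)>144\lambda_j$. Indeed, if $V(Q)\ge V(P)/2$, then (B.3) applies to both laws, and
$$\int\psi_j(\mu,\cdot)\,d(Q-P)=\int\{\psi_j(\mu,\cdot)-\psi_j(\mu_Q,\cdot)\}\,dQ .$$
This is bounded by a constant times $\|\mu-\mu_Q\|$. If $V(Q)<V(P)/2$, then $\Delta(P,Q)>V(P)/2$, and boundedness of $\psi_j$ suffices.

We claim that $\mathcal F$ is dense in $C(\Omega)$. Let $\nu$ be a finite signed measure that annihilates it, and put
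$$a=\int d^2(\mu,\cdot)\,d\nu,\qquad\nu'=d^2(\mu,\cdot)\,\nu-a\tilde P .$$
Along a subsequence with $z_j\to z$, part (b) shows that $\psi_j(\mu,\cdot)$ converges uniformly to $d^2(\mu,\cdot)\{\int\phi_z\,d\tilde P-\phi_z\}$. Hence $\int\phi_z\,d\nu'=0$, that is,
$$\int e^{-2\langle y,z\rangle}e^{\|y\|^2}\,d\nu'(y)=0\qquad\text{for all }z\in\Omega .$$
By Lemma 2(a) and analyticity along lines, this holds for all $z\in L$. The functions $e^{-2\langle\cdot,z\rangle}$, $z\in L$, span an algebra that contains the constants and separates points. So $\nu'=0$ by the Stone–Weierstrass theorem.

Write $\rho^2(\mu,\cdot)=W\,d^2(\mu,\cdot)$, where $W\ge1$ is continuous. Then $0=\int\rho^2(\mu,\cdot)\,d\nu=a\int W\,d\tilde P$, so $a=0$. Thus $\nu$ is concentrated at $\mu$. Its total mass is zero, so $\nu=0$, and the claim follows.

If $Q\ne P$, some $f\in\mathcal F$ therefore has $\int f\,d(P-Q)\ne0$. Applying the defining inequality to $(1-t)P+tQ$ proves (c). The case $t=1$ shows that $\rho$ is characteristic, since a law with zero variance is the point mass at its mean. ∎

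**Proof of Theorem 3.** The Hilbert cube is homeomorphic to $\prod_{j\ge1}[0,2^{-j}]\subset\ell^2$, which satisfies (C). Transporting $\rho_\varepsilon$ by a homeomorphism proves sufficiency.

For necessity we use the following theorem of Toruńczyk (1980); see also van Mill (1989, Chapter 7). *A compact metrizable absolute retract $X$ is homeomorphic to $[0,1]^{\mathbb N}$ if, for every $k$, any two continuous maps $[0,1]^k\to X$ can be uniformly approximated by continuous maps with disjoint images.*

Let $\rho$ be characteristic and satisfy (U). The map $P\mapsto\mu_P$ is continuous and sends $\delta_x$ to $x$. Hence $\Omega$ is homeomorphic to a retract of $\mathcal P$. A metrizable convex subset of a locally convex space is an absolute retract (Dugundji, 1951). So $\mathcal P$, and therefore $\Omega$, is an absolute retract.

By Theorem 1, $\Omega$ has no isolated points. It therefore contains a Cantor set and carries two distinct nonatomic laws $Q_1,Q_2$. For $0<t<1$, let $f_i^t(x)$ be the mean of $(1-t)\delta_x+tQ_i$. These maps are continuous and tend uniformly to the identity as $t\to0$.

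Their images are disjoint. Suppose instead that $R_1=(1-t)\delta_{x_1}+tQ_1$ and $R_2=(1-t)\delta_{x_2}+tQ_2$ have the same mean $\omega$. Both variances are positive, and by symmetry we may assume $s=V(R_2)/V(R_1)\le1$. The law $sR_1+(1-s)\delta_\omega$ has mean $\omega$ and variance $V(R_2)$, so it equals $R_2$. Comparing nonatomic parts gives $sQ_1=Q_2$, which is impossible.

Composing two given maps $[0,1]^k\to\Omega$ with $f_1^t$ and $f_2^t$ verifies Toruńczyk's condition. ∎

## Appendix C. Proofs for Section 3.3

Let $P_{[0,u]}$ and $P_{[u,1]}$ be the mixtures of $P_1$ and $P_2$ in the limiting proportions of the two segments. For fixed laws, in the 1-Wasserstein distance,
$$\hat P_{[0,u]}\to P_{[0,u]},\qquad\hat P_{[u,1]}\to P_{[u,1]}\qquad\text{uniformly on }\mathcal I_c,\text{ in probability.}\tag{C.1}$$
This follows from Kolmogorov's maximal inequality, applied to a finite uniform net of the 1-Lipschitz functions that vanish at a given point.

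**Lemma 3.** *Let $\rho$ be a compatible metric satisfying (E). Let $Q_1,Q_2$, possibly equal, have the same unique mean $\mu$ and the same variance. Let $P_i=\gamma_iQ_1+(1-\gamma_i)Q_2$ with $\gamma_i\in[1/3,2/3]$, and assume $\sigma_i^2=\sigma^2(P_i)>0$. If the data change from $P_1$ to $P_2$ at $\tau$, then*
$$nT_n(u)\Rightarrow\frac{\{Z(u)-uZ(1)\}^2}{u(1-u)\{\tau\sigma_1^2+(1-\tau)\sigma_2^2\}} .$$
*Here $Z(u)=\sigma_1\mathcal W(u\wedge\tau)+\sigma_2\{\mathcal W(u)-\mathcal W(u\wedge\tau)\}$ for a Brownian motion $\mathcal W$. If $\sigma_1=\sigma_2$, the limit is $\mathcal G^2$.*

**Proof.** Every mixture of $Q_1$ and $Q_2$ has the unique mean $\mu$. By (C.1), all segment means tend to $\mu$ in probability, uniformly in $u$. Likewise $\hat\sigma^2\to\tau\sigma_1^2+(1-\tau)\sigma_2^2$.

The functions $f_\omega=\rho^2(\omega,\cdot)-\rho^2(\mu,\cdot)$ are Lipschitz in $\omega$ for the supremum norm. By (E), they have a finite bracketing integral and form a Donsker class. The sequential empirical process of a Donsker class is asymptotically equicontinuous (van der Vaart and Wellner, 1996, Theorems 2.5.6, 2.7.11 and 2.12.1). Apply this to each of the two identically distributed blocks. For either segment law $\hat P$ and either segment mean $\hat\mu$, we obtain, uniformly in $u$,
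$$\int f_{\hat\mu}\,d(\hat P-E\hat P)=o_P(n^{-1/2}).\tag{C.2}$$

If $\hat\mu$ is the mean of $\hat P$, then $\int f_{\hat\mu}\,d\hat P\le0\le\int f_{\hat\mu}\,d(E\hat P)$. Both integrals are therefore $o_P(n^{-1/2})$. The mixture $E\hat P$ gives each $Q_i$ weight at least $1/3$, and $\int f_\omega\,dQ_i\ge0$ for all $\omega$. Hence $\int f_{\hat\mu}\,dQ_i=o_P(n^{-1/2})$. By (C.2), the same bound holds for the integral of $f_{\hat\mu}$ against the other segment law. Consequently, uniformly in $u$,
$$A_n(u)=\int\rho^2(\mu,\cdot)\,d(\hat P_{[0,u]}-\hat P_{[u,1]})+o_P(n^{-1/2}),\qquad B_n(u)=o_P(n^{-1/2}).\tag{C.3}$$
The variables $\rho^2(\mu,Y_i)$ are independent and bounded, and they have a common expectation. Donsker's theorem on each block completes the proof. ∎

**Proof of Theorem 4.** Part (c) is Lemma 3 with $Q_1=Q_2=P$.

For (a), consider the minimum of
$$\{V(P)-V(Q)\}^2+\{F_P(\omega')-V(P)+F_Q(\omega)-V(Q)\}^2$$
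over $\omega\in M(P)$ and $\omega'\in M(Q)$. It is lower semicontinuous in $(P,Q)$, because $M$ has a closed graph. It is positive for $P\ne Q$, because $\rho$ is characteristic. By (C.1), $N_n(\tau)$ exceeds a positive constant with probability tending to one. Since $\hat\sigma^2$ is bounded, $nT_n(\tau)\to\infty$ in probability.

For (b), we need Proposition 1 of Dubey and Müller (2020) without uniqueness of the means of mixtures. Put
$$J=F_{P_1}-F_{P_2},\qquad a=V(P_1)-V(P_2),\qquad b=J(\mu_{P_2})-J(\mu_{P_1})\ge0 .$$
Then $a^2+b^2>0$. Pass to a subsequence along which (C.1) holds almost surely. If $u_n\to\tau$, then $N_n(u_n)\to\tau(1-\tau)(a^2+b^2)$.

Now let $u_n\to u>\tau$, and put $\gamma=\tau/u$ and $R=\gamma P_1+(1-\gamma)P_2$. Every limit point of $(A_n(u_n),B_n(u_n))$ has the form
$$A=V(R)-V(P_2),\qquad B=\gamma\{J(\mu_{P_2})-J(\omega)\}\ge0,\qquad\omega\in M(R).$$
Since $F_R=F_{P_1}-(1-\gamma)J$, minimality of $\omega$ and of $\mu_{P_1}$ gives $J(\omega)\ge J(\mu_{P_1})$. Hence $B\le\gamma b$. Concavity of $V$ and the bound $V(R)\le\gamma F_R(\mu_{P_1})+(1-\gamma)F_R(\mu_{P_2})$ give
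$$\gamma a\le A\le\gamma a+\gamma(1-\gamma)b .$$
By convexity of the square,
$$A^2+B^2\le\gamma a^2+(2-\gamma)\gamma^2b^2\le\gamma(a^2+b^2).$$
Thus $\limsup N_n(u_n)\le\tau(1-u)(a^2+b^2)$, which is smaller than the limit at $\tau$. The case $u<\tau$ is symmetric. Every limit point of $\hat\tau$ therefore equals $\tau$. ∎

**Proof of Theorem 5.** Let $G=\sum_j\eta_j\operatorname{dist}(\cdot,C_j)$, which is 1-Lipschitz. Termwise differentiation of (2.1) gives
$$\partial_v\rho_\varepsilon^2(x,y)=\langle\xi(x,y),v\rangle+d^2(x,y)\,\partial_vG(x),$$
where
$$\xi(x,y)=2\partial_q\Gamma(d^2,S)(x-y)+d^2\sum_j\eta_j\big\{\nabla h_j(x-r_j\phi_j(y)e_j)+\partial_tg_j(y,\phi_j(x))\nabla\phi_j(x)\big\}.$$
The map $\Xi=(\xi,d^2,\rho_\varepsilon^2)$ from $\Omega^2$ to the Hilbert space $\mathbb H\times\mathbb R^2$ is continuous and bounded by an absolute constant. Put $Z_x(P,Q)=\|\int\Xi(x,\cdot)\,d(P-Q)\|$. Then
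$$|\partial_vF_P(x)-\partial_vF_Q(x)|\le2\|v\|\,Z_x(P,Q).\tag{C.4}$$

Take $v=\mu_Q-\mu_P$ and $Z=Z_{\mu_P}(P,Q)$. Since $\partial_vF_P(\mu_P)\ge0$, inequalities (B.2) and (C.4) give
$$0\ge V(Q)-F_Q(\mu_P)\ge-2Z\|v\|+\tfrac12\|v\|^2 .$$
It follows that
$$\|\mu_Q-\mu_P\|\le4Z,\qquad0\le F_Q(\mu_P)-V(Q)\le2Z^2,\qquad\Delta(P,Q)\le C'Z,\tag{C.5}$$
with an absolute constant $C'$. The last bound uses $|F_Q(\mu_P)-V(P)|\le Z$ and the boundedness of $Z$.

Under $H_0$, the variables $\Xi(\mu_P,Y_i)$ are independent, identically distributed and bounded. For $n\ge2/c$, both segments contain at least $nc/2$ observations. Doob's inequality in Hilbert space gives
$$E\sup_{u\in\mathcal I_c}\big\{Z_{\mu_P}^2(P,\hat P_{[0,u]})+Z_{\mu_P}^2(P,\hat P_{[u,1]})\big\}\le\frac{C''}{c^2n},\tag{C.6}$$
with an absolute constant $C''$.

(a) By (C.5) and (C.6), the first relation in (C.3) holds, and the two segment means are uniformly $O_P(n^{-1/2})$ apart. The quantity $B_n(u)$ is the increment of $F_{\hat P_{[0,u]}}-F_{\hat P_{[u,1]}}$ between these means. Integrating (C.4) along the segment that joins them gives
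$$B_n(u)\le2\,\|\hat\mu_{[0,u]}-\hat\mu_{[u,1]}\|\,\sup_xZ_x(\hat P_{[0,u]},\hat P_{[u,1]}).$$
The supremum is $o_P(1)$ uniformly in $u$, by (C.1) and the uniform continuity of $\Xi$. This proves (C.3). Since $\hat\sigma^2\to\sigma^2(P)$ in probability, Donsker's theorem gives the null limit. The assertions under $H_1$ follow from Theorems 2 and 4.

(b) Put $\hat\Delta=\Delta(\hat P_{[0,\tau]},\hat P_{[\tau,1]})$. Apply (C.5) to each block, noting that its constants do not depend on the law. Theorem 2(c) and the triangle inequality give
$$\hat\Delta\ge\kappa t_n-O_P(n^{-1/2}).\tag{C.7}$$
By Theorem 2(a), $B_n(\tau)\ge\|\hat\mu_{[0,\tau]}-\hat\mu_{[\tau,1]}\|^2$. As $|A_n|\le2$, we obtain $A_n^2(\tau)+B_n^2(\tau)\ge\hat\Delta^4/32$. Since $\hat\sigma^2\le2$, it follows that $nT_n(\tau)\to\infty$ in probability when $nt_n^4\to\infty$.

(c) By (C.5) and (C.6), $EU_n\le C/c$ under every null law, and Markov's inequality gives the level. The statement on power follows from (C.7). ∎

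**Proof of Theorem 6.** (a) By Theorem 3, there are $Q_1\ne Q_2$ with the same mean $\mu$ and the same variance, which is necessarily positive. Replace $Q_i$ by $(Q_i+\delta_\mu)/2$. The two laws remain distinct with equal means and variances, and every mixture of them now has $\sigma^2>0$.

Apply Lemma 3 with $\gamma_1=1/2$ and $\gamma_2>1/2$. As $\gamma_2\downarrow1/2$ we have $\sigma_2\to\sigma_1$, and the limit process tends uniformly to $\mathcal G^2$. The law of $\sup_{\mathcal I_c}\mathcal G^2$ is continuous, so the portmanteau theorem gives the assertion for $\gamma_2$ close enough to $1/2$.

(b) Under (U), $\Omega$ is a continuous image of $\mathcal P$, so it is connected and infinite. Regard it as a subset of $\mathbb R^m$, and fix $m+4$ of its points. The signed measures $\nu$ on these points whose positive and negative parts $\nu^\pm$ are probability measures form a sphere of dimension $m+2$. The map
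$$\nu\mapsto\big(\mu_{\nu^+},\,V(\nu^+),\,\sigma^2(\nu^+)\big)\in\mathbb R^{m+2}$$
is continuous. By the Borsuk–Ulam theorem, it takes the same value at some $\nu$ and at $-\nu$.

Thus $Q_1=\nu^+$ and $Q_2=\nu^-$ are distinct, but share their mean $\mu$ and the first two moments of $\rho^2(\mu,Y)$. Mix each with $\delta_\mu$ as in (a), and take $\gamma_1=1/3$ and $\gamma_2=2/3$. Then $\sigma_1=\sigma_2>0$, and Lemma 3 applies. ∎

**Proof of Proposition 1.** For $K\in\mathbb N$, let $E_K$ be the set of $\omega$ such that, for every $\delta\le1/K$, the ball $B_\delta(\omega)$ can be covered by $K$ balls of radius $\delta/8$. The integrand in (3.1) is monotone in $s$, so these sets cover $\Omega$.

A ball of radius $\delta/4$ that contains a point $\omega\in E_K$ lies in $B_\delta(\omega)$. Hence $N(\delta/8,E_K,\rho)\le K\,N(\delta/4,E_K,\rho)$ for $\delta\le1/K$. By iteration, the closure of $E_K$ has finite Hausdorff dimension, and therefore finite topological dimension. By Baire's theorem, one of these closures has an interior point. But every nonempty open subset of the Hilbert cube contains cubes of all dimensions. ∎
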